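# The Exact Worst-Case Phase Transition of Convex Penalties on Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho, Johnstone and Montanari located the compressed sensing phase transitions of several particular penalties by equating them with minimax denoising risks. We determine the phase transition of the *best* convex penalty on the *worst* signal class of given dimension and entropy.

Let the class be a union of $e^{hN}$ subspaces of $\mathbb R^N$, each of dimension $\varepsilon N$, with $0<\varepsilon<1$ and $h>0$ fixed. A fixed signal is observed through $\delta N$ noiseless Gaussian measurements. The critical sampling rate is
$$\delta_*=1-(1-\varepsilon)(1-s),\qquad\text{where } s\ge\varepsilon \text{ solves }\quad \varepsilon\log\frac\varepsilon s+(1-\varepsilon)\log\frac{1-\varepsilon}{1-s}=2h .$$
However the subspaces are arranged, some norm has its transition at no more than $N\delta_*+O(1)$ measurements, and its denoising risk obeys the same bound. For random subspaces, every convex penalty needs $N\delta_*-O(\log N)$ measurements for some signal. As $h\to0$ the formula becomes $2\varepsilon-\varepsilon^2$, the large-block curve of block soft thresholding. Nonconvex denoisers can lower the asymptotic worst-case risk per coordinate by at most $2\varepsilon-\varepsilon^2$.

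The proof rests on an exact max–min expression for the best convex denoising risk. The norm comes from a fixed point argument and is not claimed to be efficiently computable.

**Key words.** Minimax denoising. Union of subspaces. Convex penalization. Statistical dimension. Urysohn's inequality.

## 1 Introduction

An unknown vector $x_0\in\mathbb R^N$ is measured as $y=Ax_0$, where $A$ is an $n\times N$ matrix of independent standard Gaussians. Given a convex *penalty* $J:\mathbb R^N\to\mathbb R$, one reconstructs by solving
$$(P_J)\qquad \text{minimize } J(x)\quad\text{subject to } Ax=y .$$
The probability of exact recovery rises abruptly at a critical value of $\delta=n/N$.

Donoho, Johnstone and Montanari [DJM13] proposed that this value equals the minimax mean squared error (MSE) of the denoiser associated with $J$. They evaluated it for sparse, block-sparse, monotone and piecewise constant signals, in each case starting from a customary penalty. Here the penalty is free, and we ask what can be guaranteed from the size of the signal class alone.

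Throughout, $g\sim\mathsf N(0,I_N)$, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.

### 1.1 Signal models

For $1\le d\le N-1$, let $\mathcal U(N,d,L)$ be the collection of unions $\Sigma=S_1\cup\dots\cup S_L$ of $d$-dimensional linear subspaces of $\mathbb R^N$. The subspaces may repeat, intersect, or meet at arbitrarily small angles. We write $P_j$ for the orthogonal projector onto $S_j$, and set
$$\varepsilon_N=d/N,\qquad h_N=N^{-1}\log L .$$

**Example 1.1.** Let $H$ be the binary entropy function. Vectors with at most $\varepsilon N$ nonzero entries form such a union, with $h_N\to H(\varepsilon)$. So do vectors with at most $\varepsilon N$ change points. For block-sparse vectors with blocks of length $B$, we have $h_N\to H(\varepsilon)/B$. ∎

### 1.2 Denoising and minimax MSE

The denoiser associated with $J$ at noise level $\sigma$ is
$$\eta_J(y;\sigma)=\arg\min_x\Big\{\tfrac12\|y-x\|^2+\sigma J(x)\Big\}.$$
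Any tuning parameter is absorbed into $J$. For a class $\mathcal X\subseteq\mathbb R^N$, the best convex minimax MSE is
$$M_{\rm cvx}(\mathcal X)=\inf_J\ \sup_{x\in\mathcal X}\ \sup_{\sigma>0}\ \frac{1}{N\sigma^2}\,\mathbb E\|\eta_J(x+\sigma g;\sigma)-x\|^2 .$$

For $K\subseteq\mathbb R^N$, put $D(K)=\mathbb E\operatorname{dist}(g,K)^2$, with $D(\emptyset)=\infty$. Oymak and Hassibi [OH16] proved that for every convex $J$ and every $x$,
$$\sup_{\sigma>0}\ \sigma^{-2}\,\mathbb E\|\eta_J(x+\sigma g;\sigma)-x\|^2=D(\partial J(x)).\tag{1.1}$$

### 1.3 Compressed sensing and convex reconstruction

Let $\mathcal D(J,x)=\{z: J(x+tz)\le J(x)\text{ for some }t>0\}$ be the descent cone, and let $\mathcal D(J,x)^\circ$ be its polar. Define
$$\delta(J,x)=N^{-1}D\big(\mathcal D(J,x)^\circ\big).$$
Thus $N\delta(J,x)$ is the statistical dimension of the descent cone.

This quantity locates the phase transition [ALMT14, Theorem II]. Fix $\xi\in(0,1)$ and put $w=\sqrt{8N\log(4/\xi)}$. The probability that $x_0$ is the unique solution of $(P_J)$ is at least $1-\xi$ if $n\ge N\delta(J,x_0)+w$. It is at most $\xi$ if $n\le N\delta(J,x_0)-w$.

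The best convex phase transition for $\mathcal X$ is therefore
$$\delta_{\rm cvx}(\mathcal X)=\inf_J\sup_{x\in\mathcal X}\delta(J,x).$$
It concerns recovery of each fixed signal with high probability, as in [DJM13]. Since $\partial J(x)\subseteq\mathcal D(J,x)^\circ$, identity (1.1) gives
$$\delta_{\rm cvx}(\mathcal X)\le M_{\rm cvx}(\mathcal X).\tag{1.2}$$

Under state evolution, the minimax MSE of a denoiser is also the threshold of approximate message passing with that denoiser [DJM13, Theorem 6.1]. Our statements about MSE can be read in that way, but no proof below uses state evolution.

### 1.4 Phase transition for the best convex penalty

Write $\mathrm{KL}(\varepsilon\|s)=\varepsilon\log\frac\varepsilon s+(1-\varepsilon)\log\frac{1-\varepsilon}{1-s}$. For $0\le\varepsilon<1$ and $h\ge0$, let $s(\varepsilon,h)$ be the unique $s\in[\varepsilon,1)$ with $\mathrm{KL}(\varepsilon\|s)=2h$. Set
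$$\delta_*(\varepsilon,h)=1-(1-\varepsilon)\big(1-s(\varepsilon,h)\big).\tag{1.3}$$

> **Theorem 1.1 (Worst-case phase transition formula).**
>
> (a) Every $\Sigma\in\mathcal U(N,d,L)$ satisfies
> $$\delta_{\rm cvx}(\Sigma)\le M_{\rm cvx}(\Sigma)\le\frac{N+2}{N}\,\delta_*\Big(\frac{d+2}{N+2},\frac{\log L}{N+2}\Big),$$
> and the bound is met by a penalty that is a norm.
>
> (b) Let $N\to\infty$ with $\varepsilon_N\to\varepsilon\in(0,1)$ and $h_N\to h\in(0,\infty)$. If the subspaces are independent and uniformly distributed, then with probability tending to one, both $\delta_{\rm cvx}(\Sigma)$ and $M_{\rm cvx}(\Sigma)$ equal
> $$\delta_*(\varepsilon_N,h_N)+O\Big(\frac{\log N}{N}\Big).$$
> The same expansion holds for their suprema over $\mathcal U(N,d,L)$.
>
> (c) Let $N\to\infty$ and $L\to\infty$, with $1\le d\le N-1$ arbitrary. Then both suprema equal $(1+o(1))\,\delta_*(\varepsilon_N,h_N)$.

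The error in (b) amounts to $O(\log N)$ measurements, far less than the width $w$ above. Appendix A gives the convenient bounds
$$1-e^{-2h}\le\delta_*(\varepsilon,h)\le\varepsilon+\big(\sqrt\varepsilon+\sqrt{2h}\big)^2 .\tag{1.4}$$

**Example 1.2.** At $h=0$ we have $s=\varepsilon$, so $\delta_*=2\varepsilon-\varepsilon^2$. In [DJM13, Lemma 3.3] this curve is the large-block limit of block soft thresholding, and it is derived from the orthogonality of the blocks. By Theorem 1.1, *every* union of $e^{o(N)}$ subspaces has a norm that does at least as well, and no lower curve has this property. ∎

**Example 1.3.** For vectors with at most $\varepsilon N$ change points, some norm succeeds whenever $\delta>\delta_*(\varepsilon,H(\varepsilon))$. By (1.4), this threshold is $(2+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. Total variation, the penalty used for this class in [DJM13], needs $\delta$ of order at least $\sqrt\varepsilon$ in the worst case [CX15]. The same threshold $\delta_*(\varepsilon,H(\varepsilon))$ is available for vectors that are sparse in any given basis, however ill-conditioned. ∎

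### 1.5 Contributions

1. *An exact formula.* Theorem 1.1 gives matching upper and lower bounds in every regime where $N$ and $L$ grow. In particular, the identity between phase transition and minimax MSE survives optimizing the penalty and then taking the worst class.
2. *A max–min theorem.* For any symmetric, scale-invariant class spanning $\mathbb R^N$, an optimal convex denoiser exists. Its risk is given exactly by finite configurations of signals (Corollary 2.1).
3. *One norm for all complexities.* A single norm satisfies the bound simultaneously for subspaces of different dimensions and weights (Theorem 3.1).
4. *A limit on nonconvex improvements.* Arbitrary denoisers lower the asymptotic worst-case MSE by at most $2\varepsilon-\varepsilon^2$, and by at most a factor of three (Theorem 5.1).

### 1.6 Related literature

The papers [OH16, ALMT14] make the connection of [DJM13] rigorous for many convex penalties. They analyze a given penalty and do not construct one.

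For unions of subspaces, $O(d+\log L)$ measurements suffice with nonconvex decoders [BD09, BCDH10]. The published convex guarantees known to us depend on the position of the subspaces. The closest is that of Rao, Recht and Nowak [RRN12], who analyze a latent group norm. Their bound contains condition numbers that diverge as the subspaces align. For piecewise constant signals, Genzel, März and Seidel [GMS20] obtain polylogarithmic oversampling with total variation when the jumps are well separated.

Chandrasekaran, Recht, Parrilo and Willsky [CRPW12] recover a vertex of a vertex-transitive polytope with $L$ vertices from $O(\log L)$ measurements. They use symmetry to give all normal cones equal volume, and then pass from volume to width. Section 3 builds on this idea. We replace symmetry by a fixed point argument, and the volume of a cone by the volume of a suitable section.

Traonmilin, Gribonval and Vaiter [TGV21] pose the problem of finding the best convex regularizer for a class. They list the worst statistical dimension as a possible criterion, and then work mainly with restricted isometry criteria. Celentano and Montanari [CM22] determine the limits of symmetric convex penalties for signals with a prescribed empirical distribution.

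The cells of Section 2 form a power diagram. Adjusting heights to prescribe the measures of such cells is classical [AHA98]. The covering in Section 4 is Shannon's random coding argument, and rate–distortion bounds for approximation by subspaces appear in [FRGR06]. Section 5 adapts the known behavior of the MMSE of random codes above capacity [MGS10].

## 2 Least favorable configurations

A *configuration* is a finite nonempty list of points $x_i\in\mathbb R^N$, possibly repeated, with heights $a_i\in\mathbb R$. Its *cells* are
$$C_i=\big\{v:\ \langle v,x_i\rangle-a_i\ge\langle v,x_k\rangle-a_k\ \text{ for all }k\big\}.$$
They are closed and convex, and they cover $\mathbb R^N$. We show that if every configuration has *one* cell close to a Gaussian vector, then some penalty has *all* its subdifferentials on the class equally close.

**Lemma 2.1.** Let $K,K_1,K_2,\dots\subseteq\mathbb R^N$. Suppose that every limit of points $v_p\in K_p$, along any subsequence, lies in $K$. Then $D(K)\le\liminf_p D(K_p)$.

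*Proof.* Bounded sequences have convergent subsequences, so $\operatorname{dist}(g,K)\le\liminf_p\operatorname{dist}(g,K_p)$ for every $g$. Apply Fatou's lemma. ∎

Call a nonempty set a *symmetric cone* if it is closed under multiplication by all real numbers. It need not be convex.

**Theorem 2.1.** Let $\mathcal X_1,\dots,\mathcal X_L$ be symmetric cones whose union spans $\mathbb R^N$. Let $\tau_j>0$ and $0\le m_j<\infty$. The following are equivalent.

(i) Some convex $J$ satisfies $D(\tau_j\partial J(x))\le m_j$ for all $j$ and all $x\in\mathcal X_j$.

(ii) Some seminorm satisfies the same inequalities.

(iii) For every configuration, and every labeling $j(i)$ with $x_i\in\mathcal X_{j(i)}$, there is an $i$ with $D(\tau_{j(i)}C_i)\le m_{j(i)}$.

*Proof.* Clearly (ii) implies (i). Assume (i), and choose $i$ to maximize $J(x_i)-a_i$. Every $v\in\partial J(x_i)$ satisfies
$$\langle v,x_k-x_i\rangle\le J(x_k)-J(x_i)\le a_k-a_i\quad\text{for all }k.$$
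Hence $\partial J(x_i)\subseteq C_i$, which gives (iii).

Now assume (iii). Call a cell *good* if it satisfies the inequality in (iii). We prove (ii) in three steps.

*Step 1: finitely many points.* Fix labeled points $x_1,\dots,x_p$. For $t$ in the probability simplex of $\mathbb R^p$, let
$$C_i(t)=\big\{v:\ t_ie^{\langle v,x_i\rangle}\ge t_ke^{\langle v,x_k\rangle}\ \text{ for all }k\big\}.$$
If $t_i=0$, this set is empty. The sets with $t_i>0$ are the cells of the configuration formed by those indices, with heights $-\log t_i$.

Let $G_i=\{t: C_i(t)\text{ is good}\}$. The condition $v\in C_i(t)$ is closed in $(t,v)$, so $G_i$ is closed by Lemma 2.1. By (iii), each $t$ belongs to some $G_i$ with $t_i>0$.

The Knaster–Kuratowski–Mazurkiewicz lemma states that closed subsets of the simplex with this covering property have a common point. At that point all cells are good. They are therefore nonempty, and all $t_i$ are positive. We have found finite heights for which every cell is good.

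*Step 2: passage to the limit.* Choose a labeled sequence $x_1=0,x_2,x_3,\dots$ whose points with label $j$ are dense in $\mathcal X_j$, for each $j$. Step 1, applied to the first $p$ points, gives heights $a^p_i$ and good cells $C^p_i$. Subtract a constant so that $a_1^p=0$.

Since $\operatorname{dist}(0,K)\le\|g\|+\operatorname{dist}(g,K)$, each good cell contains a point of norm at most
$$\Lambda=\max_j\ (\sqrt N+\sqrt{m_j})/\tau_j .$$
The inequalities defining the cells then give $|a_i^p-a_k^p|\le\Lambda\|x_i-x_k\|$. Define
$$J_p(y)=\sup\big\{a_i^p+\langle v,y-x_i\rangle:\ i\le p,\ v\in C_i^p\big\}.$$
This convex function may take the value $+\infty$. For $i\le p$ it satisfies
$$J_p(x_i)=a_i^p\le\Lambda\|x_i\|,\qquad C_i^p\subseteq\partial J_p(x_i),$$
and $J_p(y)\ge-\Lambda\|y\|$ for all $y$.

The convex hull of the whole sequence is dense in $\mathbb R^N$, so it equals $\mathbb R^N$. Each ball thus lies in the convex hull of finitely many $x_i$, and on that ball the $J_p$ are eventually uniformly bounded. By convexity, a subsequence converges locally uniformly to a finite convex function $J$ with $J(0)=0$.

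Along this subsequence, limits of points of $C_i^p$ lie in $\partial J(x_i)$. Lemma 2.1 gives the inequality of (i) at each $x_i$, for its label. The graph of $\partial J$ is closed, so a second application extends the inequality to all $x\in\mathcal X_j$.

*Step 3: homogeneity and symmetry.* The function $y\mapsto J(\lambda y)/\lambda$ has subdifferential $\partial J(\lambda x)$ at $x$, so it also satisfies (i). As $\lambda\downarrow0$, it converges pointwise to the directional derivative $J_0=J'(0;\cdot)$, which is finite and sublinear. By Lemma 2.1, $J_0$ satisfies (i).

The seminorm $\frac12(J_0(y)+J_0(-y))$ has subdifferential $\frac12(\partial J_0(x)-\partial J_0(-x))$ at $x$. It satisfies (i) because
$$D(-K)=D(K),\qquad D\big(\tfrac12(K+K')\big)\le\tfrac12\big(D(K)+D(K')\big).\qquad∎$$

Taking $L=1$ and $\tau_1=1$, and using (1.1), gives the following.

**Corollary 2.1.** If $\mathcal X$ is a symmetric cone spanning $\mathbb R^N$, then
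$$M_{\rm cvx}(\mathcal X)=\frac1N\ \sup_{\text{configurations in }\mathcal X}\ \min_i D(C_i).$$
The infimum defining $M_{\rm cvx}(\mathcal X)$ is attained by a seminorm.

## 3 A norm for every union of subspaces

Let $N\ge2$, and let $S_1,\dots,S_L$ be subspaces of dimensions $d_j\le N-1$. Give them weights $q_j>0$ with $\sum_jq_j\le1$. Put $\nu_j=N-d_j$ and
$$s_j=s\Big(\frac{d_j+2}{N+2},\frac{\log(1/q_j)}{N+2}\Big),$$
$$m_j=(N+2)\,\delta_*\Big(\frac{d_j+2}{N+2},\frac{\log(1/q_j)}{N+2}\Big)=N+2-\nu_j(1-s_j).$$

### 3.1 Finding one good cell

Let $\kappa_\nu$ be the volume of the unit ball of $\mathbb R^\nu$, and let $\mu_\nu$ be the expected norm of a standard Gaussian vector in $\mathbb R^\nu$. The Gaussian Poincaré inequality gives $\mu_\nu^2\ge\nu-1$.

We use Urysohn's inequality [Sch14] in the following form. If $K\subset\mathbb R^\nu$ is compact and convex, with volume at least $\kappa_\nu\rho^\nu$, and $z\sim\mathsf N(0,I_\nu)$, then
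$$\mathbb E\max_{w\in K}\langle z,w\rangle\ge\rho\,\mu_\nu .\tag{3.1}$$

**Lemma 3.1.** Put $\tau_j=\mu_{\nu_j}\sqrt{1-s_j}$. Every configuration with labels $x_i\in S_{j(i)}$ has an index $i$ with
$$D(\tau_{j(i)}C_i)\le m_{j(i)}-1 .$$

*Proof.* Let $\mathbb B$ be the unit ball of $\mathbb R^N$, and let
$$\Omega_j=\mathbb B\cap\bigcup_{i:\,j(i)=j}C_i .$$
These sets cover $\mathbb B$, so some $j$ satisfies
$$\operatorname{vol}\Omega_j\ge q_j\operatorname{vol}\mathbb B .\tag{3.2}$$
Fix this $j$, drop the subscript, and put $\rho=\sqrt{1-s}\in(0,1)$.

*Each section of $\Omega$ orthogonal to $S$ lies in a single cell.* For $u\in S$, let $i(u)$ maximize $\langle u,x_i\rangle-a_i$ among the indices with label $j$. Adding $w\in S^\perp$ to $u$ changes none of these scores. If $u+w\in\Omega$, then some index with label $j$ is an overall maximizer at $u+w$, and hence so is $i(u)$. Therefore
$$K_u:=\{w\in S^\perp:\ u+w\in\Omega\}=\{w\in S^\perp:\ u+w\in\mathbb B\cap C_{i(u)}\}.$$
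In particular, $K_u$ is compact and convex.

*Some section is large.* Suppose that $\operatorname{vol}_\nu K_u<\kappa_\nu\rho^\nu$ for all $u$. Then for $\|u\|\le1$,
$$\operatorname{vol}_\nu K_u\le\kappa_\nu\min\Big\{\rho,\sqrt{1-\|u\|^2}\Big\}^\nu,$$
with strict inequality near $u=0$. The right side is the volume of the corresponding section of the tube
$$T=\{v\in\mathbb B:\ \operatorname{dist}(v,S)\le\rho\}.$$
By Fubini's theorem, $\operatorname{vol}\Omega<\operatorname{vol}T$.

For $V$ uniform in $\mathbb B$, the distance $\operatorname{dist}(V,S)$ has density proportional to $r^{\nu-1}(1-r^2)^{d/2}$. So $1-\operatorname{dist}(V,S)^2$ has law $\mathrm{Beta}(\frac{d+2}2,\frac\nu2)$. Lemma B.1(a) and the choice of $s$ give
$$\frac{\operatorname{vol}T}{\operatorname{vol}\mathbb B}\le\exp\Big\{-\frac{N+2}2\,\mathrm{KL}\Big(\frac{d+2}{N+2}\,\Big\|\,s\Big)\Big\}=q .$$
This contradicts (3.2). Hence some $u$ has $\operatorname{vol}_\nu K_u\ge\kappa_\nu\rho^\nu$.

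*The corresponding cell is good.* Since $u+K_u\subseteq\mathbb B\cap C_{i(u)}$,
$$\operatorname{dist}(g,\tau C_{i(u)})^2\le\|g\|^2-2\tau\Big(\langle g,u\rangle+\max_{w\in K_u}\langle g,w\rangle\Big)+\tau^2 .$$
The vector $u$ does not depend on $g$. By (3.1), the bracket has expectation at least $\rho\mu_\nu=\tau$. Thus
$$D(\tau C_{i(u)})\le N-\tau^2\le N-(1-s)(\nu-1)\le m-1.\qquad∎$$

### 3.2 Minimax MSE

**Theorem 3.1.** For any subspaces and weights as above, there are a norm $J$ and numbers $\tau_j>0$ such that
$$N\delta(J,x)\le D(\tau_j\partial J(x))\le m_j\qquad\text{for all } j \text{ and all } x\in S_j .$$

*Proof.* Multiply the weights by $1-\xi$, and append the $N$ coordinate axes with weight $\xi/N$ each. The enlarged family spans $\mathbb R^N$. For small $\xi$, continuity shows that each original $m_j$ increases by less than $1/2$.

Lemma 3.1 and Theorem 2.1 now give a seminorm $J_1$ and numbers $\tau_j>0$ with $D(\tau_j\partial J_1(x))\le m_j-\frac12$ for $x\in S_j$.

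Set $J=J_1+\xi'\|\cdot\|$, which is a norm. The set $\partial J(x)$ contains a translate of $\partial J_1(x)$ by a vector of length at most $\xi'$. So $D(\tau_j\partial J(x))^{1/2}$ exceeds $D(\tau_j\partial J_1(x))^{1/2}$ by at most $\tau_j\xi'$. A small $\xi'$ gives the second inequality. The first holds because $\tau_j\partial J(x)\subseteq\mathcal D(J,x)^\circ$. ∎

The program $(P_J)$ does not involve $\tau_j$, so it adapts to the complexity of the signal without tuning.

*Proof of Theorem 1.1(a).* Take $q_j=1/L$. The construction then gives the same $\tau_j$ for all of $S_1,\dots,S_L$. Absorb this number into $J$, and apply (1.1) and (1.2). ∎

## 4 Unions on which no convex penalty does better

### 4.1 A covering obstruction

A class that approximates every vector well is hard for every convex penalty.

**Lemma 4.1.** Let $\Sigma\in\mathcal U(N,d,L)$ and $\theta\in(0,1)$. Suppose that $\max_j\|P_jv\|^2\ge\theta\|v\|^2$ for all $v\in\mathbb R^N$. Then
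$$\delta_{\rm cvx}(\Sigma)\ge1-(1-\varepsilon_N)(1-\theta)-\frac2{N\theta}.$$

*Proof.* Given $J$, let $x$ maximize $J$ over the unit vectors of $\Sigma$, and suppose $x\in S_1$. The descent cone contains $x'-x$ for every unit vector $x'\in\Sigma$. Hence each $v\in\mathcal D(J,x)^\circ$ satisfies
$$\langle v,x\rangle\ge\max_j\|P_jv\|\ge\sqrt\theta\,\|v\| .$$
In particular $\langle v,x\rangle\ge\|P_1v\|$, which forces $P_1v$ to be a multiple of $x$. So $\mathcal D(J,x)^\circ$ lies in the circular cone
$$K=\big\{v\in\mathbb Rx\oplus S_1^\perp:\ \langle v,x\rangle\ge\sqrt\theta\,\|v\|\big\}.$$
Writing $\Pi_K$ for the projection onto $K$, we obtain
$$N\delta(J,x)\ge D(K)=N-\mathbb E\|\Pi_Kg\|^2 .$$

Put $g_0=\langle g,x\rangle$ and $g_\perp=g-P_1g$. If $g_0x+g_\perp\in K$, then $\|\Pi_Kg\|^2\le g_0^2/\theta$. Otherwise, plane geometry gives
$$\|\Pi_Kg\|=\big(\sqrt\theta\,g_0+\sqrt{1-\theta}\,\|g_\perp\|\big)_+ .$$
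Since $g_0$ is centered and independent of $g_\perp$,
$$\mathbb E\|\Pi_Kg\|^2\le\theta^{-1}+\theta+(1-\theta)(N-d).$$
The claim follows because $\theta\le\theta^{-1}$. ∎

### 4.2 Random subspaces

**Lemma 4.2.** Let $N\to\infty$ with $\varepsilon_N\to\varepsilon\in[0,1)$ and $h_N\to h\in(0,\infty)$. With probability tending to one, independent uniform subspaces satisfy the hypothesis of Lemma 4.1 with
$$\theta=s(\varepsilon_N,h_N)-O(N^{-1}\log N).$$

*Proof.* Let $s'=s(\varepsilon_N,h_N-4N^{-1}\log N)$. Since $h>0$, the difference $s'-\varepsilon_N$ is bounded away from zero. As
$$\partial_s\mathrm{KL}(\varepsilon\|s)=\frac{s-\varepsilon}{s(1-s)},$$
it follows that $s'=s(\varepsilon_N,h_N)-O(N^{-1}\log N)$.

For a fixed unit vector $v$, the variables $\|P_jv\|^2$ are independent with law $\mathrm{Beta}(\frac d2,\frac{N-d}2)$. For large $N$, Lemma B.1(b) shows that their density on $[s'-1/N,s']$ is at least $cN^4/L$. Therefore
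$$\mathbb P\Big\{\max_j\|P_jv\|^2<s'-1/N\Big\}\le(1-cN^3/L)^L\le e^{-cN^3}.$$
Take a union bound over a $1/N$-net of the sphere with at most $(3N)^N$ points. The maps $v\mapsto\|P_jv\|^2$ are $2$-Lipschitz on the sphere, so $\theta=s'-3/N$ works. ∎

*Proof of Theorem 1.1(b).* Lemmas 4.1 and 4.2 give the lower bound. By the implicit function theorem, $\delta_*$ is smooth on $(0,1)\times(0,\infty)$. The upper bound in part (a) is therefore $\delta_*(\varepsilon_N,h_N)+O(1/N)$. ∎

Part (c) is proved in Appendix C.

## 5 Nonconvex denoisers

In [DJM13], nonconvex shrinkage gains little for very sparse vectors. For long blocks, on the other hand, it lowers $2\varepsilon-\varepsilon^2$ to $\varepsilon$. The next result bounds the worst-case gain at every dimension and entropy. Let
$$M_{\rm all}(\Sigma)=\frac1N\inf_\eta\sup_{x\in\Sigma}\mathbb E\|\eta(x+g)-x\|^2,$$
where $\eta$ ranges over all measurable maps.

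**Theorem 5.1.** Let $N\to\infty$ with $\varepsilon_N\to\varepsilon\in(0,1)$ and $h_N\to h\in(0,\infty)$. Put $s=s(\varepsilon,h)$ and $r=(s-\varepsilon)/(1-\varepsilon)$. Then
$$\liminf_{N\to\infty}\ \sup_{\Sigma\in\mathcal U(N,d,L)}M_{\rm all}(\Sigma)\ \ge\ \max\{\varepsilon,r\}\ \ge\ \max\Big\{\delta_*(\varepsilon,h)-(2\varepsilon-\varepsilon^2),\ \tfrac13\delta_*(\varepsilon,h)\Big\}.$$

*Proof.* The second inequality follows from the identity $\delta_*=r+(1-r)(2\varepsilon-\varepsilon^2)$. The lower bound $\varepsilon$ holds because the minimax risk on one subspace is $d$. It remains to prove the lower bound $r$.

The function $I(a)=\log(1+a)-\varepsilon\log(1+a/\varepsilon)$ is strictly increasing on $a>0$. At $a_*=r/(1-r)$ it equals $\mathrm{KL}(\varepsilon\|s)=2h$. Fix $a\in(0,a_*)$.

Draw independent uniform subspaces and a uniform index $k$. Let $X\sim\pi_k$, where $\pi_j=\mathsf N(0,(aN/d)P_j)$, and let $Y=X+g$. Given $Y$ and the subspaces, draw an independent posterior sample $(k',X')$. The Bayes risk, averaged over the subspaces, is $\frac12\mathbb E\|X-X'\|^2$. This is a lower bound for $N\sup_\Sigma M_{\rm all}(\Sigma)$.

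Let $\phi$ be the density of $g$, and put $f_j=\pi_j*\phi$ and $f=L^{-1}\sum_jf_j$. Given the subspaces, $Y$ has density $f$. So for any fixed density $p$ and any $\xi>0$,
$$\mathbb P\{f(Y)\le\xi\,p(Y)\}\le\xi .\tag{5.1}$$

*The posterior misses the true subspace.* Let $p$ be the $\mathsf N(0,(1+a)I_N)$ density. By (5.1),
$$\mathbb P\{k'=k\}=\mathbb E\frac{f_k(Y)}{Lf(Y)}\le\xi+\mathbb E\min\Big\{1,\frac{f_k(Y)}{\xi L\,p(Y)}\Big\}.$$
Both densities in the last ratio are Gaussian. The law of large numbers gives $N^{-1}\log(f_k(Y)/p(Y))\to I(a)/2<h$ in probability. Since $\xi$ is arbitrary, $\mathbb P\{k'=k\}\to0$.

*Samples from the other subspaces are far from $X$.* Let $\bar\pi=\mathbb E\pi_1$, which is the unconditional law of $X$ and is rotation invariant. Let $\bar f=\bar\pi*\phi$, and put
$$E=\Big\{x:\ \|x-X\|^2\le2N\Big(\frac a{1+a}-\xi\Big)\Big\}.$$
Given $k$, the subspaces $S_j$ with $j\ne k$ are independent of $(X,Y)$. Applying (5.1) with $p=\bar f$ and averaging over these subspaces gives
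$$\mathbb P\{k'\ne k,\ X'\in E\}\le\xi+\frac1\xi\,\mathbb E\int_E\frac{\phi(Y-x)}{\bar f(Y)}\,\bar\pi(dx)=\xi+\frac1\xi\,\mathbb P\{X''\in E\}.$$
Here $X''$ is drawn from the posterior for the prior $\bar\pi$, independently of $X$ given $Y$.

The pairs $(X,Y)$ and $(X'',Y)$ have the same law, and in probability
$$\|X\|^2/N\to a,\qquad\langle X,Y\rangle/N\to a,\qquad\|Y\|^2/N\to1+a .$$
Given $(X,Y)$, the component of $X''$ orthogonal to $Y$ has a uniformly distributed direction. Hence $\langle X,X''\rangle/N\to a^2/(1+a)$, and $\|X-X''\|^2/N\to2a/(1+a)$ in probability. So $\mathbb P\{X''\in E\}\to0$.

Together, the two estimates give $\mathbb P\{X'\in E\}\le\xi+o(1)$. For small $\xi$, therefore,
$$\liminf_{N\to\infty}\frac{\mathbb E\|X-X'\|^2}{2N}\ge(1-\xi)\Big(\frac a{1+a}-\xi\Big).$$
Let $\xi\downarrow0$ and $a\uparrow a_*$, and note that $a_*/(1+a_*)=r$. ∎

Convexity thus costs little in the worst case when $\varepsilon$ is small compared with $\min\{h,1\}$. When $h$ is small compared with $\varepsilon$, the cost is real. The estimator of Leung and Barron [LB06] gives $M_{\rm all}(\Sigma)\le\varepsilon_N+4h_N$ for every $\Sigma$, whereas $\delta_*\ge2\varepsilon-\varepsilon^2$. We do not determine the exact worst case of $M_{\rm all}$ between these regimes.

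## Appendix A. Properties of the formula

The function $\mathrm{KL}(\varepsilon\|s)$ is continuous on $\{0\le\varepsilon\le s<1\}$. It increases strictly from $0$ to $\infty$ as $s$ goes from $\varepsilon$ to $1$. So $s(\varepsilon,h)$ and $\delta_*$ are well defined and continuous.

For $s\ge\varepsilon$, the inequality $\log t\ge1-1/t$ gives
$$\mathrm{KL}(\varepsilon\|s)\ge2\varepsilon\log\sqrt{\varepsilon/s}+s-\varepsilon\ge(\sqrt s-\sqrt\varepsilon)^2 .$$
Also $\mathrm{KL}(\varepsilon\|s)\le\log\frac1{1-s}$. Since $s\le\delta_*\le\varepsilon+s$, the bounds (1.4) follow.

Finally, $\delta_*\ge\max\{\varepsilon,1-e^{-2h}\}$. Hence $\delta_*$ extends continuously to $[0,1]\times[0,\infty]$, with value $1$ when $\varepsilon=1$ or $h=\infty$. It vanishes only at $(0,0)$.

## Appendix B. Estimates for the beta distribution

**Lemma B.1.** Let $k,\nu\ge1$ be integers, let $\alpha=k/(k+\nu)$, and let $W\sim\mathrm{Beta}(k/2,\nu/2)$.

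(a) For $s\in[\alpha,1)$, we have $\mathbb P\{W\ge s\}\le\exp\{-\frac{k+\nu}2\mathrm{KL}(\alpha\|s)\}$.

(b) The density of $W$ at $s\in(0,1)$ is at least $c\exp\{-\frac{k+\nu}2\mathrm{KL}(\alpha\|s)\}$, where $c>0$ is universal.

*Proof.* (a) Write $W=\chi_k^2/(\chi_k^2+\chi_\nu^2)$ with independent chi-square variables. For $0\le\lambda<1/(1-s)$, Markov's inequality gives
$$\mathbb P\{(1-s)\chi_k^2-s\chi_\nu^2\ge0\}\le(1-\lambda(1-s))^{-k/2}(1+\lambda s)^{-\nu/2}.$$
Take $\lambda=(s-\alpha)/(s(1-s))$. The two bases become $\alpha/s$ and $(1-\alpha)/(1-s)$.

(b) For $z\ge1/2$, $\Gamma(z)$ is within universal constant factors of $z^{z-1/2}e^{-z}$. The density is therefore at least a constant times
$$\sqrt{\frac{k\nu}{k+\nu}}\ \frac1{s(1-s)}\ \Big(\frac s\alpha\Big)^{k/2}\Big(\frac{1-s}{1-\alpha}\Big)^{\nu/2}.$$
The first two factors are bounded below, and the remaining product is the stated exponential. ∎

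## Appendix C. Proof of Theorem 1.1(c)

By passing to subsequences, we may assume that $(\varepsilon_N,h_N)\to(\varepsilon,h)\in[0,1]\times[0,\infty]$.

*Case 1: $(\varepsilon,h)\ne(0,0)$.* Here $\delta_*(\varepsilon,h)>0$, and the upper bound follows from part (a) by continuity. For the lower bound there are three possibilities.

- If $\varepsilon<1$ and $0<h<\infty$, use Lemmas 4.1 and 4.2.
- If $\varepsilon<1$ and $h=\infty$, use only $\lfloor e^{h'N}\rfloor$ distinct subspaces, and let $h'\to\infty$.
- If $h=0$ or $\varepsilon=1$, then $\varepsilon>0$. Let $S_j$ be spanned by the coordinates $(j-1)d+1,\dots,jd$, taken modulo $N$. Each coordinate is used at least $\lfloor Ld/N\rfloor$ times. Averaging over $j$ shows that Lemma 4.1 applies with $\theta=\varepsilon_N-1/L\to\varepsilon$. This gives the limit $1-(1-\varepsilon)^2=\delta_*(\varepsilon,h)$.

*Case 2: $(\varepsilon,h)=(0,0)$.* Put $b=d+\log L$, so that $b\to\infty$ and $b/N\to0$. We may assume $d/b\to\alpha\in[0,1]$. Let $T\ge\alpha$ be the unique solution of
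$$T-\alpha-\alpha\log(T/\alpha)=2(1-\alpha),$$
with $T=2$ when $\alpha=0$. We claim that
$$\lambda^{-1}\delta_*(\lambda\alpha',\lambda\beta')\to\alpha+T\qquad\text{as }\lambda\downarrow0,\ (\alpha',\beta')\to(\alpha,1-\alpha).\tag{C.1}$$
Indeed, $T'=s(\lambda\alpha',\lambda\beta')/\lambda$ is bounded by (1.4). Its defining equation reads
$$T'-\alpha'-\alpha'\log(T'/\alpha')+O(\lambda)=2\beta',$$
so $T'\to T$. Since $\delta_*=\varepsilon+s-\varepsilon s$, the claim follows.

By (C.1), both $N\delta_*(\varepsilon_N,h_N)$ and $N$ times the bound in part (a) equal $(\alpha+T+o(1))\,b$.

For the lower bound, fix $\lambda\in(0,1)$ and place all the subspaces inside a subspace of dimension $N'=\lceil b/\lambda\rceil$. Restricting a penalty to that subspace can only shrink its descent cones. Statistical dimension is monotone under inclusion and does not depend on the ambient space. Case 1, applied in dimension $N'$, therefore gives
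$$\liminf\ \frac Nb\sup_\Sigma\delta_{\rm cvx}(\Sigma)\ge\lambda^{-1}\delta_*\big(\lambda\alpha,\lambda(1-\alpha)\big).$$
Let $\lambda\downarrow0$, and use (C.1) and (1.2). ∎

## References

[AHA98] F. Aurenhammer, F. Hoffmann and B. Aronov, Minkowski-type theorems and least-squares clustering, *Algorithmica* 20 (1998).

[ALMT14] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).

[BCDH10] R. G. Baraniuk, V. Cevher, M. F. Duarte and C. Hegde, Model-based compressive sensing, *IEEE Trans. Inform. Theory* 56 (2010).

[BD09] T. Blumensath and M. E. Davies, Sampling theorems for signals from the union of finite-dimensional linear subspaces, *IEEE Trans. Inform. Theory* 55 (2009).

[CM22] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, *Ann. Statist.* 50 (2022).

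[CRPW12] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).

[CX15] J.-F. Cai and W. Xu, Guarantees of total variation minimization for signal recovery, *Inf. Inference* 4 (2015).

[DJM13] D. L. Donoho, I. M. Johnstone and A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, *IEEE Trans. Inform. Theory* 59 (2013); arXiv:1111.1041.

[FRGR06] A. K. Fletcher, S. Rangan, V. K. Goyal and K. Ramchandran, Denoising by sparse approximation: error bounds based on rate-distortion theory, *EURASIP J. Appl. Signal Process.* (2006).

[GMS20] M. Genzel, M. März and R. Seidel, Compressed sensing with 1D total variation: breaking sample complexity barriers via non-uniform recovery, arXiv:2001.09952.

[LB06] G. Leung and A. R. Barron, Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory* 52 (2006).

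[MGS10] N. Merhav, D. Guo and S. Shamai, Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions, *IEEE Trans. Inform. Theory* 56 (2010).

[OH16] S. Oymak and B. Hassibi, Sharp MSE bounds for proximal denoising, *Found. Comput. Math.* 16 (2016).

[RRN12] N. Rao, B. Recht and R. D. Nowak, Signal recovery in unions of subspaces with applications to compressive imaging, arXiv:1209.3079.

[Sch14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[TGV21] Y. Traonmilin, R. Gribonval and S. Vaiter, A theory of optimal convex regularization for low-dimensional recovery, arXiv:2112.03540.
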